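# Searching for Meta-Arms: Shortlists and the Limits of Index Policies in Finite-State Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker explores the alternatives in her consideration set and can search for more. Fershtman and Pavan (2021) solve this problem with an index policy when there is one way to use each alternative and one way to search. This paper removes that restriction, for alternatives and search technologies with finitely many states and actions. If different moves have different flow payoffs, then at all but countably many discount factors the exactly optimal move is determined by the state of search and a bounded shortlist of the highest-index alternatives. A dichotomy settles when one alternative is always enough. Fix any finite meta-arm and any discount factor, with rational data, and let an ordinary, possibly non-stationary, search technology bring copies of the meta-arm along with ordinary alternatives. If the meta-arm satisfies Whittle's condition, an index policy is always optimal. If it does not, the decision to search can follow the sign of any integer polynomial in the composition of the consideration set, and in some finitely described problem no exactly optimal policy is computable.

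Keywords: experimentation, search, consideration sets, bandit superprocesses, computability

## 1 Introduction

In the model of Fershtman and Pavan (2021, hereafter FP), a decision maker (DM) divides her time between the alternatives in her consideration set (CS) and a search that adds to the set. Although the CS can grow without bound, the solution is simple. Every alternative has an index, so does search, and the DM follows the largest one. Whether she searches depends on the CS only through its best member.

This conclusion requires that, having picked an alternative or picked search, the DM has nothing left to decide. Often she does. A laboratory chooses how hard to search. A consumer may buy a product without inspecting it. A physician who turns to a family of related treatments chooses which one to try. FP call such objects *meta-arms*, observe that they usually defeat index policies, and leave open what takes their place.

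This paper answers that question when alternatives and search have finitely many states and actions. The problem itself still has infinitely many states, because the CS is unbounded.

The first result says what survives of the index theorem. Rank the alternatives by index and call the first $N$ a *shortlist*. Suppose that different moves have different flow payoffs. Theorem 1 shows that, at all but countably many discount factors, there is an $N$ such that the DM behaves exactly optimally by acting, in every period, as if her CS were the current shortlist. The same $N$ works at every history. Finiteness apart, the meta-arms and the available ways of searching are arbitrary.

The second result says that little more can be asked. Whittle's (1980) condition requires that the best way to use a meta-arm not depend on the DM's fallback. Fix *any* finite meta-arm and discount factor, with rational data, and add this meta-arm to a finite-state version of FP's model. Theorem 2 shows that there are only two possibilities.

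- If the condition holds, an index policy is optimal in every such problem.
- If it fails, however slightly, the region in which the DM searches can be cut out by any integer polynomial. Moreover, there is one finitely described problem in which no algorithm implements an optimal policy.

So a meta-arm always admits a computable solution if and only if it always admits an index solution. The endogeneity of the CS is essential to this equivalence. With an exogenous CS, each problem is a finite Markov decision problem and can be solved.

The reason for the dichotomy is as follows. A meta-arm that violates Whittle's condition lets the DM finish with it sooner when her other prospects are better. A search that brings such an arm therefore has a return that is convex, rather than linear, in those prospects. Convexity makes the timing of information matter. The choice between exploring and searching then compares continuation values with weights of both signs, and such comparisons can encode any polynomial.

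The uncomputable problems are finely tuned, as Theorem 1 implies they must be, and the obstacle concerns exact optimality. What is robust is the lack of further structure: any finite pattern of search decisions, and hence an arbitrarily long shortlist, arises on an open set of problems.

Section 2 presents the model and Section 3 the main results. Sections 4 and 5 apply them to the intensity of search and to Pandora's problem. Section 6 discusses extensions. The Appendix contains the proofs of the theorems.

### 1.1 Related literature

The closest paper is FP. Its index theorem extends Gittins and Jones (1974) and belongs with the work on branching bandits of Weiss (1988) and Keller and Oldale (2003). Zhang (2026) studies nested search in the same tradition, and Choi (2026) gives conditions for index rules in search over bundles from a fixed set of options.

Meta-arms are known as bandit superprocesses. Whittle (1980) proves that his condition yields an index policy, and Glazebrook (1982) examines its necessity. Varaiya, Walrand and Buyukkoc (1985) treat both superprocesses and arriving arms. Part (i) of Theorem 2 is an easy combination of Whittle's argument with FP's payoff formula, and I claim no novelty for it. The upper bound in Lemma 3 is a special case of the Whittle integral of Brown and Smith (2013); see also Hadfield-Menell and Russell (2015).

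With a fixed set of arms, departures from indexability lead to hard but solvable problems. Fu, Li and Liu (2023) prove NP-hardness of Doval's (2018) problem, and Papadimitriou and Tsitsiklis (1999) prove intractability of restless bandits and closed queueing networks. Undecidability is known for partially observed problems (Madani, Hanks and Condon, 2003) and for qualitative objectives in decision processes with counters (Abdulla et al., 2015). Here the state is observed, payoffs are discounted, the arms are independent, and the result holds for every meta-arm outside Whittle's class.

Three devices in the proofs have precedents. Analyticity in the discount factor rules out ties among countably many plans in Bean and Smith (1984). The new step in Lemma 2 is to show that countably many plans suffice. Expanding a polynomial in the binomial basis and evaluating it by coin tosses appears in a recent paper on robust decision processes (arXiv:2612.22698, Theorem 35). Nachbar and Zame (1996) use inseparable sets to obtain uncomputable best responses in repeated games.

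## 2 Model

Time is discrete and the discount factor is $\delta\in(0,1)$. In each period the DM makes one *move*: she uses an alternative, searches, or takes an outside option that pays zero and changes nothing.

**Alternatives.** Each alternative is in one of finitely many states $x\in X$. To use it, the DM chooses an action $a$ from a finite set. She receives a flow payoff $u(x,a)$, and the alternative moves to a state $x'$ whose distribution depends only on $(x,a)$. Unused alternatives do not move.

An alternative is *ordinary* if every state it can reach has a single action. A *meta-arm* is any finite system of states, actions, payoffs and transitions. A *safe* alternative pays a constant forever. A *coupon* pays a given amount once and zero thereafter.

**Search.** The search technology is in one of finitely many states $\omega\in\Omega$, each offering finitely many *modes*. A mode has a nonnegative cost and a finitely supported distribution over outcomes. An outcome specifies the next state of search and a finite batch of new alternatives. The technology is *ordinary* if each state has one mode. All draws are independent, given the states and actions.

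**States and policies.** The state of the problem is $S=(\omega,n)$, where $n\in\mathbb N^X$ counts the alternatives in each state. Write $S+x$ for $S$ with one more alternative in state $x$. Let $u(m)$ be the flow payoff of move $m$, equal to minus the cost if $m$ is a search, and let $\bar u=\max_m u(m)\ge0$.

A policy maps histories to moves and is evaluated by $(1-\delta)\mathbb E\sum_t\delta^tu(m_t)$. The value $V$ is the bounded solution of
$$V(S)=\max_m Q(S,m),\qquad Q(S,m)=(1-\delta)u(m)+\delta\,\mathbb E[V(S')\mid S,m].$$
A move is *optimal* if it attains the maximum. A policy is optimal from an initial state if and only if it makes optimal moves at all histories it reaches with positive probability. It is *computable* if some algorithm returns its move when given the history. A problem or meta-arm is *rational* if all its data are rational numbers.

**Indices.** Let $\varphi(x,y)$ be the value of a single alternative in state $x$ when the DM can retire at any time on a fallback of $y$ per period:
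$$\varphi(x,y)=\max\Big\{y,\max_a q(x,a,y)\Big\},\qquad q(x,a,y)=(1-\delta)u(x,a)+\delta\,\mathbb E[\varphi(x',y)\mid x,a].$$
Both functions are convex and piecewise linear in $y$, with slopes in $[0,1]$ and $[0,\delta]$, respectively. The *index* $\mathcal I(x)$ is the unique $y$ with $\max_aq(x,a,y)=y$. Thus $\varphi(x,y)>y$ if and only if $y<\mathcal I(x)$. For ordinary alternatives this is the Gittins index. Say that $a$ is *best at* $y$ if $q(x,a,y)=\varphi(x,y)$.

**Remark 1.** With ordinary alternatives and ordinary search, this is a finite-state case of FP's model, with the general shocks allowed by their Remark 1. An alternative's category is the state in which it arrives. FP identify the state of search with the history of its outcomes. Any finite search chain can be put in that form by tagging outcomes with worthless alternatives.

## 3 Optimal Policy and Key Implications

### 3.1 Shortlists

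Order the states in $X$ by decreasing index, breaking ties in a fixed way.

**Definition 1.** For $N\ge1$, the *shortlist* $S|N$ is obtained from $S$ by deleting all alternatives except the first $N$ in this order.

A problem has *distinct payoffs* if any two different moves that can be available together have different flow payoffs. Taking the same action on two alternatives in the same state counts as one move. The property holds for almost all payoff vectors.

**Theorem 1.** *Consider any problem of Section 2.*

*(i) For all $S$ and $N$, $\;0\le V(S)-V(S|N)\le\delta^N\bar u$.*

*(ii) Suppose payoffs are distinct, and hold all data other than $\delta$ fixed. For every $\delta$ outside a closed countable subset of $(0,1)$, there is an $N$ such that, at every state $S$, the optimal move is unique and equals the optimal move at $S|N$.*

*Proof.* See the Appendix. □

Part (i) holds because the listed alternatives can stand in for a safe fallback that is at least as good as everything left off the list. This alone does not give part (ii). There are infinitely many states, and the margin between the best two moves could vanish along a sequence of them. The proof adds limiting states in which some alternatives are in infinite supply, and shows that, at all but countably many discount factors, the DM is never indifferent even there. Compactness then bounds the margin away from zero.

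### 3.2 When one alternative is enough

**Definition 2.** A meta-arm satisfies *Whittle's condition* if, in each state $x$, some action is best at every $y\in[0,\mathcal I(x)]$.

Given $\delta$ and a meta-arm $M$, let $\mathcal P(M)$ be the class of problems in which search is ordinary and each alternative is either ordinary or a copy of $M$. Copies may arrive in any state of $M$, but their payoffs and transitions are never altered.

**Theorem 2.** *Fix a rational $\delta\in(0,1)$ and a rational meta-arm $M$.*

*(i) If $M$ satisfies Whittle's condition, every problem in $\mathcal P(M)$ has an optimal index policy, which uses one fixed action in each state of $M$.*

*(ii) If $M$ violates Whittle's condition, then both of the following hold.*

*(a) For every integer polynomial $P$ in $d$ variables, there are a rational problem in $\mathcal P(M)$, a state $S_0$, and states $x_1,\dots,x_d$ of ordinary alternatives with this property. For every $n\in\mathbb N^d$, at $S_0+\sum_in_ix_i$ search is the only optimal move if $P(n)>0$, and is not optimal if $P(n)<0$.*

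*(b) There are a rational problem in $\mathcal P(M)$ and an initial state from which no optimal policy is computable.*

*Proof.* See the Appendix. □

An index policy is a finite priority list, and hence computable. Part (ii)(b) excludes indices with several coordinates, indices that depend on the rest of the CS, and every other exact rule that an algorithm could evaluate.

### 3.3 Implications for exploration and expansion

**Corollary 1 (A stable finite rule).** *In Theorem 1(ii), the exceptional set can be chosen so that, outside it, sufficiently small changes in payoffs, probabilities and $\delta$ leave the optimal policy unchanged. If the data are rational, a finite computation then finds that policy.*

*Proof.* The proof of Theorem 1 gives a margin $\gamma>0$ by which the best move beats all others at every state. The function $Q$ is continuous in the data, uniformly in $(S,m)$, so a positive margin persists.

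For $K=1,2,\dots$, solve the $K$-period problem at the finitely many states with all counts at most $K$. The resulting payoffs are within $\epsilon_K=\delta^K\max_m|u(m)|$ of $Q$ at every state with the same counts after capping at $K$. Stop when the best move leads by more than $2\epsilon_K$ at each of these states. This happens once $4\epsilon_K<\gamma$, and the moves found are optimal. □

**Corollary 2 (Any finite pattern of search).** *Let $\delta$ and $M$ be as in Theorem 2(ii), and let $F_+,F_-\subset\mathbb N^d$ be finite and disjoint. In some problem in $\mathcal P(M)$, and in all sufficiently close problems, search is uniquely optimal at the compositions in $F_+$ and suboptimal at those in $F_-$. In particular, for each $N$ there is an open set of problems in which a shortlist of length $N$ does not determine an optimal move.*

*Proof.* Apply Theorem 2(ii)(a) to an interpolating polynomial. Finitely many strict inequalities survive perturbation. For the last claim take $d=1$, $F_-=\{N\}$ and $F_+=\{N+1\}$. The two states have the same shortlist under any ranking. □

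The decision to search therefore need not be monotone in the size of the CS. The DM may search when she holds ten identical untried alternatives, explore when she holds eleven, and search again when she holds twelve.

## 4 The Intensity of Search

FP note that an intensive margin of search generally precludes an index solution. Theorem 1 covers this case directly, since intensities are modes. The next result shows that some qualification like the one in Theorem 1(ii) is needed even when intensity affects only the speed of search.

**Proposition 1.** *For every rational $\delta\in(0,1)$, there is a rational problem with the following properties. All alternatives are ordinary. Each state of search has at most two modes, which differ only in their cost and in the probability that a pending search is completed. From some initial state, no optimal policy is computable.*

*Proof.* Let $M$ have a waiting state with two actions. The slow action is free and succeeds with probability $1/2$. The fast action costs $c$ and succeeds surely. On success, $M$ becomes a coupon paying one, which is worth $D(y)=1-\delta+\delta y$ for $y\in[0,1]$.

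Always going slowly yields $\beta D(y)$, where $\beta=\delta/(2-\delta)<\delta$. Going fast yields $\delta D(y)-(1-\delta)c$. Choose a rational $\bar y>0$ with $\beta D(\bar y)>\bar y$, and set $(1-\delta)c=(\delta-\beta)D(\bar y)$. Only the slow action is best just below $\bar y$, and only the fast one just above. So Whittle's condition fails.

In the problem built for Theorem 2(ii)(b), each search brings one copy of $M$ in its waiting state. By Lemmas 3–5, an optimal policy never searches again while that copy is waiting. Now make the waiting stage part of the search technology, with the coupon delivered on completion. This only forbids searching during the wait, so optimal behavior is unchanged. □

## 5 Pandora's Problem with Optional Inspection

Consider a box with finitely many possible prizes and mean prize $\mu$. As in Doval (2018), the DM may pay to open it or take it unopened, the latter ending the problem.

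Treat the box as a meta-arm in which taking it unopened pays $\mu$ for one period and leaves the state unchanged. If this move is optimal once, repeating it forever is optimal. The reversible and irreversible problems therefore have the same value and the same optimal moves. Theorem 1 applies to both.

**Proposition 2.** *Fix a rational $\delta$ and a rational box. Suppose that, with this box alone, taking it unopened is strictly better than opening it or retiring at one fallback $y\ge0$, and opening it is strictly better than the other two options at another. Then the conclusions of Theorem 2(ii) hold when ordinary search can bring copies of this box together with ordinary alternatives.*

*Proof.* Both fallbacks lie below the index of the box, and no action is best at both. So Theorem 2(ii) applies to the reversible problem. Optimal moves coincide in the two problems, and every optimal policy of the irreversible problem is optimal in the reversible one. □

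Correlation is covered in the same way. A finite group of boxes with correlated, finitely supported prizes, independent of everything else, is a meta-arm. Whittle's condition fails whenever the uniquely best box to open first differs between two nonnegative fallbacks below the group's index.

## 6 Extensions

**Stationary search.** Theorem 2(ii)(b) requires a non-stationary technology. Suppose $\Omega$ is a singleton, and extend $\varphi$ to collections of alternatives by viewing a collection as one meta-arm. Let $y^S$ be the larger of zero and the unique solution of
$$y=\max_{\text{modes}}\{-(1-\delta)c+\delta\,\mathbb E\varphi(\text{batch},y)\}.$$
By Lemma 1 in the Appendix, a search followed by the continuation value $\varphi(\cdot,y^S)$ yields at most $y^S+\delta(\varphi(n,y^S)-y^S)$. Hence $\varphi(n,y^S)$ bounds $V$ from above. The DM attains it by operating her CS against the fallback $y^S$ and, on retirement, discarding it and searching (or taking the outside option if $y^S=0$). Thus FP's replacement property under stationary search holds for all finite meta-arms. With rational data this policy is computable.

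**Exploration that affects search.** The proof of Lemma 2 does not use independence between exploration and search. If using an alternative can also change the finite state $\omega$, the lemma still holds. With distinct payoffs, and at all but countably many $\delta$, the optimal move then depends only on $\omega$ and on the counts capped at some $K$. The ranking by index is not claimed in that case.

**Scope.** I give no explicit bound on $N$ in Theorem 1(ii), and the proof does not cover alternatives with infinitely many belief states. The ordinary alternatives in Theorem 2(ii) are general finite Markov chains. Whether one-step Pandora's boxes would suffice remains open.

## References

Abdulla, P. A., R. Ciobanu, R. Mayr, A. Sangnier and J. Sproston (2015). "Qualitative analysis of VASS-induced MDPs," arXiv:1512.08824.

Bean, J. C. and R. L. Smith (1984). "Conditions for the existence of planning horizons," *Mathematics of Operations Research* 9, 391–401.

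Brown, D. B. and J. E. Smith (2013). "Optimal sequential exploration: Bandits, clairvoyants, and wildcats," *Operations Research* 61, 644–665.

Choi, M. (2026). "Understanding Pandora's rule: Why it works and when it works," arXiv:2612.02097.

"The complete computational complexity of discounted robust Markov decision processes" (2026). arXiv:2612.22698.

Doval, L. (2018). "Whether or not to open Pandora's box," *Journal of Economic Theory* 175, 127–158.

Fershtman, D. and A. Pavan (2021). "Searching for arms: Experimentation with endogenous consideration sets," Foerder Institute Working Paper 13-2021.

Fu, H., J. Li and D. Liu (2023). "Pandora box problem with nonobligatory inspection: Hardness and approximation scheme," *Proceedings of STOC*.

Gittins, J. and D. Jones (1974). "A dynamic allocation index for the sequential design of experiments," in J. Gani (ed.), *Progress in Statistics*, 241–266.

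Glazebrook, K. D. (1982). "On a sufficient condition for superprocesses due to Whittle," *Journal of Applied Probability* 19, 99–110.

Hadfield-Menell, D. and S. Russell (2015). "Multitasking: Efficient optimal planning for bandit superprocesses," *Proceedings of UAI*.

Keller, G. and A. Oldale (2003). "Branching bandits: A sequential search process with correlated pay-offs," *Journal of Economic Theory* 113, 302–315.

Madani, O., S. Hanks and A. Condon (2003). "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence* 147, 5–34.

Matiyasevich, Y. (1993). *Hilbert's Tenth Problem*. MIT Press.

Nachbar, J. H. and W. R. Zame (1996). "Non-computable strategies and discounted repeated games," *Economic Theory* 8, 103–122.

Papadimitriou, C. H. and J. N. Tsitsiklis (1999). "The complexity of optimal queuing network control," *Mathematics of Operations Research* 24, 293–305.

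Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Varaiya, P., J. Walrand and C. Buyukkoc (1985). "Extensions of the multiarmed bandit problem: The discounted case," *IEEE Transactions on Automatic Control* 30, 426–439.

Weiss, G. (1988). "Branching bandit processes," *Probability in the Engineering and Informational Sciences* 2, 269–278.

Whittle, P. (1980). "Multi-armed bandits and the Gittins index," *Journal of the Royal Statistical Society B* 42, 143–149.

Zhang, Y. (2026). "Nested search," arXiv:2602.03720.

## 7 Appendix

Call $W$ *excessive* if $(1-\delta)u(m)+\delta\,\mathbb EW(S')\le W(S)$ for all states and moves. Iterating this inequality shows that an excessive function that is bounded below is at least $V$. For $y\ge0$, let $V_y$ be the value when a safe alternative paying $y$ is added to the problem.

**Lemma 1.** *With or without search,*
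$$V_y(S+x_1+\dots+x_k)\le V_y(S)+\sum_i\big(\varphi(x_i,y)-y\big).$$

*Proof.* Track the $k$ alternatives separately and write $e_i=\varphi(x_i,y)-y\ge0$. Take the right side as the continuation value. A move within $S$ returns at most $V_y(S)+\delta\sum_ie_i$. A move on $x_i$ returns at most $e_i+(1-\delta)y+\delta V_y(S)+\delta\sum_{j\ne i}e_j$. Since $V_y\ge y$, the right side is excessive. □

### Proof of Theorem 1

Step 1 proves part (i). Step 2 bounds the margin between moves, and Step 3 combines the two.

**Step 1.** The lower bound holds because alternatives can be ignored. For the upper bound, suppose $S$ has more than $N$ alternatives. Let $y\le\bar u$ be the larger of zero and the index of the $N$th. Unlisted alternatives have $\varphi(x,y)=y$, so Lemma 1 gives
$$V(S)\le V_y(S)\le V_y(S|N).$$
If $y=0$, this completes the step.

If $y>0$, every listed alternative has index at least $y$. A stationary policy attaining $V_y(S|N)$ first uses the added safe alternative at some time $\tau\le\infty$, and then uses it forever. Without that alternative, imitate the policy until $\tau$. At least $N-\tau$ listed alternatives are then untouched.

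Take these one at a time. Use each at least once, and continue until its index is at most $y$, always choosing an action that maximizes $q(\cdot,\cdot,y)$. Over a spell that starts in state $x$,
$$(1-\delta)\,\mathbb E\sum_t\delta^t(u_t-y)=\max_aq(x,a,y)-y\ge0.$$
When the spells are over, take the outside option. This happens no earlier than period $N$, so the loss relative to $V_y(S|N)$ is at most $\delta^Ny$.

**Step 2.**

**Lemma 2.** *Suppose payoffs are distinct. For all but countably many $\delta$, there is a $\gamma>0$ such that at every state one move beats all others by at least $\gamma$.*

*Proof.* Extend the problem to $\bar{\mathcal S}=\Omega\times(\mathbb N\cup\{\infty\})^X$, with $\infty\pm k=\infty$. This space is countable and compact. Write $n\wedge K$ for the counts capped at $K$.

A move lowers any count by at most one. Hence two states with the same $(\omega,n\wedge K)$ offer the same possibilities for $K$ periods. It follows that the set of available moves is locally constant, and that each $Q(\cdot,m)$ is continuous where $m$ is available.

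Call a stationary policy on $\bar{\mathcal S}$ *capped* if, for some $K$, it depends only on $(\omega,n\wedge K)$. There are countably many capped policies. Fix one, $\pi$, together with a state and two different moves $m,m'$ available there. The payoff from $m$ followed by $\pi$, minus the payoff from $m'$ followed by $\pi$, is $1-\delta$ times a power series in $\delta$. The coefficients are bounded and the constant term is $u(m)-u(m')\ne0$. So the series has countably many zeros in $(0,1)$. Let $E$ be the countable union of all these zero sets, and fix $\delta\notin E$.

Let $Z\subset\bar{\mathcal S}$ be the set of states with more than one optimal move, and suppose it is nonempty. Choose $S^*\in Z$ whose set $J$ of infinite coordinates is maximal under inclusion. Let $F$ be the set of states whose coordinates in $J$ are all infinite. Then $F$ is compact, and no move leads out of it.

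Select an optimal move at each state of $F$. At a state outside $Z$, the selection is locally constant by continuity. At a state in $Z\cap F$, maximality of $J$ implies that all other coordinates are finite, so the state is isolated in $F$. The selection is therefore locally constant on all of $F$. By compactness, it depends only on $(\omega,n\wedge K)$ for some $K\ge1$.

Extend the selection to a capped policy $\pi$ by using the same rule whenever $n_x\ge K$ for all $x\in J$, and the outside option otherwise. This policy is optimal on $F$. So two different moves at $S^*$, each followed by $\pi$, have equal payoffs. This contradicts $\delta\notin E$.

Thus $Z$ is empty. The difference between the best and second-best values of $Q$ is continuous and positive on a compact space, so it has a positive minimum. □

**Step 3.** The set of $\delta$ for which no such $\gamma$ exists is countable by Lemma 2. It is closed in $(0,1)$ because $Q$ is continuous in $\delta$, uniformly in $(S,m)$. Outside this set, choose $N$ with $\delta^N\bar u<\gamma$. If $m$ is optimal at $S|N$, then
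$$Q(S,m)\ge Q(S|N,m)=V(S|N)>V(S)-\gamma.$$
So $m$ is the unique optimal move at $S$. ■

### Proof of Theorem 2(i)

I use the following facts from FP (their Theorem 1, Lemma 1 and equation (19)). When alternatives and search are ordinary, the index policy is optimal. Let $\kappa(y)$ be the first time under that policy at which all indices are at most $y$. Put $L_S(y)=\mathbb E[\delta^{\kappa(y)}\mid S]$, and define $L_x$ in the same way for $x$ alone. Then, for $y\ge0$,
$$V(S)=\int_0^\infty(1-L_S),\qquad L_{S+x}=L_SL_x,\qquad \varphi(x,y)=y+\int_y^\infty(1-L_x).$$
The function $L_S$ agrees almost everywhere with the distribution function of a probability measure $\mu_S$ on $[0,\infty)$. Fubini's theorem gives
$$V(S+x)=\int\varphi(x,y)\,d\mu_S(y).\tag{1}$$

Now restrict $M$ to the actions given by Whittle's condition. This makes it ordinary and leaves $\varphi(x,y)$ unchanged for $y\ge0$. Let $V^\circ$ be the value of the restricted problem. By (1), any action $a$ of the original problem satisfies
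$$(1-\delta)u(x,a)+\delta\,\mathbb EV^\circ(S+x')=\int q(x,a,y)\,d\mu_S(y)\le V^\circ(S+x).$$
So $V^\circ$ is excessive in the original problem, and the restricted index policy is optimal. ■

### Proof of Theorem 2(ii)

There are five steps. Step 1 extracts from $M$ a value function with a kink that is not an index. Step 2 uses the kink to give search a prescribed convex return. Step 3 writes a polynomial as a signed sum of values. Step 4 makes the DM compute the sign of such a sum. Step 5 concludes.

**Step 1.** A *bundle* $B$ consists of one copy of $M$ and finitely many ordinary alternatives, in specified initial states, viewed as one meta-arm. Write $\varphi_B(y)$ for its initial value with fallback $y$. By Lemma 1, whenever a bundle's index is positive, it is the largest index of its members.

Call $y^*>0$ a *pure kink* of $B$ if the one-sided slopes of $\varphi_B$ differ at $y^*$ and no state of any member has index $y^*$.

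**Lemma 3.** *Some rational bundle has a rational pure kink $y^*$. Its copy of $M$ starts in a state $x_0$ that has several actions and satisfies $\mathcal I(x_0)>y^*$.*

*Proof.* Let $y_0$ be the least $y\ge0$ such that, in every state $x$ of $M$, some action is best throughout $[y,\mathcal I(x)]$. The minimum exists by continuity and finiteness. It is positive because Whittle's condition fails.

Choose $y_1\in(0,y_0)$ so that no index of $M$ lies in $[y_1,y_0)$ and all the functions $\varphi(x,\cdot)$ and $q(x,a,\cdot)$ are affine on $Y=[y_1,y_0]$. If $\mathcal I(x)\ge y_0$, some action is best at the midpoint of $Y$, and hence throughout $Y$.

By minimality of $y_0$, in some state $x_0$ no action is best throughout $[y_1,\mathcal I(x_0)]$. This state has several actions, and the preceding paragraph forces $\mathcal I(x_0)>y_0$. Each action fails to be best either at $y_1$ or at some point of $[y_0,\mathcal I(x_0))$. So there are $\hat z_1\ge\dots\ge\hat z_k$ in $[y_0,\mathcal I(x_0))$ such that no action in $x_0$ is best at all of $\hat z_1,\dots,\hat z_k,y_1$.

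Let $\mathcal Z=\{z:\mathcal I(x_0)\ge z_1\ge\dots\ge z_k\ge y_0\}$. For $z\in\mathcal Z$, let $B(z)$ consist of $M$ in state $x_0$ and an alternative that pays $z_1,\dots,z_k$ in turn and zero thereafter. For $y\in Y$, the value $\varphi_{B(z)}(y)$ is that of operating $M$ alongside the deterministic stream $(z_1,\dots,z_k,y,y,\dots)$.

For a bounded nonincreasing stream $\zeta$, put
$$\Phi(x,\zeta)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\varphi(x,\zeta_t).$$
With $\Phi$ as continuation value, drawing from the stream and taking action $a$ return, respectively,
$$\Phi(x,\zeta)-(1-\delta)\big(\varphi(x,\zeta_1)-\zeta_1\big)\qquad\text{and}\qquad(1-\delta)\sum_t\delta^{t-1}q(x,a,\zeta_t).$$
So $\Phi$ is excessive. The first return equals $\Phi$ if and only if $\mathcal I(x)\le\zeta_1$. The second equals $\Phi$ if and only if $a$ is best at every $\zeta_t$.

Let $g(z,y)=\Phi(x_0,(z_1,\dots,z_k,y,y,\dots))-\varphi_{B(z)}(y)$. These equality conditions give
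$$g(z,y_0)=0\ \text{ for all }z\in\mathcal Z,\qquad g((y_0,\dots,y_0),y_1)=0,\qquad g(\hat z,y_1)>0.\tag{2}$$
In the first two cases, some move attains $\Phi$ at every state of $M$ and every tail of the stream. In the third, no initial move does.

Suppose $\varphi_{B(z)}$ were affine on $Y$ for every rational $z\in\mathcal Z$. By continuity it would be affine for all $z\in\mathcal Z$, with a slope continuous in $z$. That slope is $\mathbb E\delta^\tau$, where $\tau$ is the retirement time of a stationary policy. There are finitely many such policies, and their transitions do not depend on $z$. So the slope would be constant on the convex set $\mathcal Z$. Then $g(z,y_1)-g(z,y_0)$ would not depend on $z$, contradicting (2).

Hence, for some rational $z$, the function $\varphi_{B(z)}$ has a kink $y^*\in(y_1,y_0)$. The kink is rational, because $\varphi_{B(z)}$ is a maximum of finitely many rational affine functions. It is pure, because the added alternative has indices $z_1,\dots,z_k$ and zero. □

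**Step 2.** Given a bundle $B$ with a pure kink $y^*$, call a state of $B$ *live* if its index exceeds $y^*$, and *spent* otherwise. Spent states have index strictly below $y^*$. Define $c^*$ by
$$(1-\delta)c^*=\delta\varphi_B(y^*)-y^*.$$
An *$\eta$-copy* of $B$ has the same states and transitions as $B$, and payoffs within $\eta$ of those of $B$. Its states are labeled live or spent as in $B$.

**Lemma 4.** *There is an $\eta\in(0,y^*)$ for which the following holds. Consider a problem in which:*

- *each alternative belongs to an $\eta$-copy of $B$, or is ordinary with payoffs at most $y^*+\eta$;*
- *some safe alternative outside the copies pays at least $y^*-\eta$;*
- *each search, if search is available, costs at least $c^*-\eta$ and brings exactly one new $\eta$-copy, possibly with other ordinary alternatives.*

*At states with at most one live copy, optimal moves never use a spent copy, and they use the live copy if there is one. If $R$ has no live copy, then $V(R)$ does not depend on the spent copies, and adding a new $\eta$-copy $B'$ gives*
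$$V(R+B')=\varphi_{B'}(V(R)).\tag{3}$$

*Proof.* For a state $\sigma$ of $B$, let $e(\sigma)=\varphi(\sigma,y^*)-y^*\ge0$. Put $W(S)=y^*+\sum_ie(\sigma_i)$, where the sum runs over the copies present.

Take $W+\eta$ as the continuation value. A move that uses no copy returns at most
$$W+\eta-(1-\delta)\sum_ie(\sigma_i).$$
For search, this follows from the definition of $c^*$. Action $a$ on copy $i$ returns at most
$$W+\eta-\big[\varphi(\sigma_i,y^*)-q(\sigma_i,a,y^*)\big]-(1-\delta)\sum_{j\ne i}e(\sigma_j).$$
So $V\le W+\eta$, and the two displays also bound $Q$.

With at most one live copy, $V\ge W-\eta$. To attain this, operate that copy as one would operate $B$ against the fallback $y^*$, and then use the safe alternative. Choose $\eta$ so that $2\eta$ is less than $(1-\delta)e(\sigma)$ for every live $\sigma$, and less than $y^*-q(\sigma,a,y^*)$ for every spent $\sigma$ and every $a$. The moves excluded in the statement then have $Q<W-\eta$.

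Optimal moves preserve the property of having at most one live copy. Spent copies are therefore never used and do not affect the value. Hence $V(R+B')=\psi(V(R))$, where $\psi(y)$ is the best payoff from operating $B'$ until it is spent and then receiving $y$.

Apply this conclusion to the problem without search that contains only $B'$ and a safe alternative paying $y$. It gives $\psi(y)=\varphi_{B'}(y)$ for $|y-y^*|\le\eta$. Since $W(R)=y^*$, the value $V(R)$ lies in this range, and (3) follows. □

**Lemma 5.** *The bundle in Lemma 3 can be chosen so that $c^*>0$ and the following holds. Let $B_\theta$ be obtained by lowering the payment of a designated coupon by $\delta\theta/(1-\delta)$. Then $\varphi_{B_\theta}(y)=\varphi_B(y-\theta)$ for all $(y,\theta)$ near $(y^*,0)$.*

*Proof.* Add to $B$ a coupon paying $r$. By (3), for $y^*-\eta\le y\le r\le y^*+\eta$ the enlarged bundle has value $\varphi_B((1-\delta)r+\delta y)$. Choose rationals $y'<y^*<r$ in the interior of this range, with $(1-\delta)r+\delta y'=y^*$ and with $y'$ different from all members' indices. Then $y'$ is a pure kink of the enlarged bundle, and changing $r$ translates its value function as claimed.

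Next add a coupon whose payment $K$ exceeds all other payoffs and the fallback. Exchanging its use with an earlier move cannot lower the payoff, so it can be used first. This replaces the value $\varphi$ by $(1-\delta)K+\delta\varphi$. The pure kink and the translation property are preserved, and $c^*>0$ for large rational $K$. Rename the resulting bundle $B$ and its kink $y^*$. □

From now on, fix this $B$ and the corresponding $\eta$ from Lemma 4. Let $\beta_0<\beta_1$ be $\delta$ times the left and right slopes of $\varphi_B$ at $y^*$, so that $0\le\beta_0<\beta_1\le\delta$. Fix a rational $b\in(\beta_0,\beta_1)$.

An *auxiliary problem* has ordinary alternatives and an ordinary search chain, all finite and rational. Instead of a cost, each search outcome $s$ carries a *return map* $T_s$. This is a rational, convex, piecewise linear function with slopes in $[\beta_0,\beta_1]$. The value $v$ is the unique bounded solution of
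$$v(S)=\max\Big\{\delta v(S),\ \max_{x:\,n_x\ge1}\big[(1-\delta)u(x)+\delta\,\mathbb Ev(S')\big],\ \sum_sp_sT_s(v(S_s))\Big\},\tag{4}$$
where outcome $s$ has probability $p_s$ and leads to $S_s$. The right side is a monotone contraction, and $v\ge0$. Optimal moves are the maximizers in (4).

**Lemma 6.** *For each auxiliary problem there is a rational problem in $\mathcal P(M)$ with the same chains of alternatives and search, except for payoffs, one extra safe alternative, and one bundle brought by each search. At states with no live bundle, its optimal moves are those of the auxiliary problem, with the safe alternative in place of the outside option. After an outcome with return map $v\mapsto bv$, the new bundle becomes spent with positive probability under any optimal policy.*

*Proof.* Let $\bar v>0$ be a rational upper bound on $v$. On $[0,\bar v]$, each return map can be written as
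$$T_s(v)=t_s+\sum_\theta\pi_{s\theta}\big[\beta_0(v-\theta)+(\beta_1-\beta_0)(v-\theta)^+\big].$$
Here $t_s$ is rational and $\pi_s$ is a rational probability distribution on finitely many rationals in $[-1,\bar v]$. The weight on $\theta=-1$ supplies the initial slope, the weights on the kinks supply the increases in slope, and the remaining weight is placed on $\bar v$.

Take a small rational $\varepsilon>0$. Replace each payoff $u$ by $y^*+\varepsilon u$, and add a safe alternative paying $y^*$. With probability $p_s\pi_{s\theta}$, let search produce outcome $s$ together with the bundle $B_{\varepsilon\theta}$. Set its cost at
$$c=c^*-\frac{\varepsilon}{1-\delta}\sum_sp_st_s.$$
For small $\varepsilon$, costs are positive and Lemma 4 applies. By Lemma 5, for all $v$ in a neighborhood of $[0,\bar v]$,
$$\delta\varphi_{B_{\varepsilon\theta}}(y^*+\varepsilon v)=\delta\varphi_B(y^*)+\varepsilon\big[\beta_0(v-\theta)+(\beta_1-\beta_0)(v-\theta)^+\big].$$

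By (3), on states without a live bundle, $V$ is the fixed point of a contraction in which search returns
$$-(1-\delta)c+\delta\sum_{s,\theta}p_s\pi_{s\theta}\,\varphi_{B_{\varepsilon\theta}}(V(S_s)).$$
Substitute $V=y^*+\varepsilon v$. The return of each move becomes $y^*$ plus $\varepsilon$ times its return in (4), while the true outside option is dominated by the safe alternative. So $V=y^*+\varepsilon v$, and the optimal moves coincide.

Finally, the map $v\mapsto bv$ puts positive weight on $\theta=-1$. For that bundle, $\varphi_{B_{-\varepsilon}}$ is differentiable at the continuation value, with slope $\beta_1/\delta$. An optimal way of operating the bundle until the time $\tau$ at which it is spent defines an affine minorant of $\varphi_{B_{-\varepsilon}}$ that touches it there and has slope $\mathbb E\delta^\tau$. Thus $\mathbb E\delta^\tau=\beta_1/\delta>0$. □

**Step 3.** Steps 3 and 4 concern auxiliary problems only. Suppose the states of alternatives and of search are divided into *upper* and *lower* ones, in such a way that moves on lower states produce only lower states. The outside option counts as a lower move.

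Let $H(S)$ record the upper alternatives in $S$, and the state of search if it is upper. Let $v^0(H)$ be the value when the DM may only make upper moves or quit with zero. Choose $K\ge0$ so that $u(x)\le K$ for every lower $x$, and $T_s(0)\le(1-\delta)K$ for every outcome of a lower search state.

**Lemma 7.** *For every $S$, $\;v^0(H(S))\le v(S)\le v^0(H(S))+K$. If $(1-\delta)v^0(H(S))>K$, every optimal move at $S$ is upper.*

*Proof.* The first inequality holds because $v\ge0$ and all upper moves are available. With continuation value $v^0+K$, an upper move returns at most $v^0+\delta K$. A lower move leaves $H$ unchanged and returns at most $\delta v^0+K$. This proves the second inequality. It also shows that lower moves return less than $v^0$ under the stated condition. □

Write $|n|=\sum_in_i$.

**Lemma 8.** *Given finitely many integer polynomials in $d$ variables, there is an auxiliary problem with states $x_1,\dots,x_d$ and search states $\omega_1,\dots,\omega_l$ that has the following property. For each given polynomial $P$ there is a rational vector $w$ such that, when the CS consists of $n_i$ alternatives in state $x_i$ for each $i$,*
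$$\sum_{s=1}^lw_s\,v(\omega_s,n)=(\delta/2)^{|n|}P(n)\qquad\text{for all }n\in\mathbb N^d.$$

*Proof.* Let $r$ bound the degrees. Expand
$$P(n)=\sum_{j\in\mathbb N^d}h(j)\prod_i\binom{n_i}{j_i},$$
where $h$ is integer valued and vanishes for $|j|>r$.

Introduce coupons paying $z_1>\dots>z_d>1$. Add an absorbing search state that brings nothing and has return map $bv$, so that searching there is never better than the outside option. In that state, a stock $j$ of coupons is used in decreasing order and is worth
$$\Gamma(j)=\sum_iz_i\big(\delta^{j_1+\dots+j_{i-1}}-\delta^{j_1+\dots+j_i}\big).$$
Different $j$ give different linear forms in $z$. Choose $z$ rational, close to $(1,\dots,1)$, and off finitely many hyperplanes. Then the numbers $\Gamma(j)$ with $|j|\le r$ are distinct and less than $1-\delta^{r+1}$, while $\Gamma(j)\ge1-\delta^{r+1}$ for $|j|>r$.

Consequently, some rational, compactly supported, continuous piecewise linear function takes the value $h(j)$ at $\Gamma(j)$ for every $j\in\mathbb N^d$. Write it as $(\beta_1-b)\sum_sw_s(v-\theta_s)^+$, using the same nodes $\theta_s$ for all the polynomials. Its final slope is zero, so $\sum_sw_s=0$.

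From $\omega_s$, let search lead to the absorbing state, bring nothing, and have return map
$$T_s(v)=L_1+bv+(\beta_1-b)(v-\theta_s)^+.$$
Apply Lemma 7 with the $\omega_s$ as upper states. For large $L_1$, search precedes the coupons. So a stock $j$ is worth $T_s(\Gamma(j))$ at $\omega_s$.

Finally, let an alternative in state $x_i$ pay $L_2$ and then become, with equal probabilities, a coupon paying $z_i$ or worthless. Apply Lemma 7 with the $x_i$ as the only upper states. For large $L_2$, these alternatives are all used first. Hence
$$v(\omega_s,n)=(1-\delta^{|n|})L_2+\delta^{|n|}\,\mathbb ET_s(\Gamma(J)),$$
where the $J_i$ are independent Binomial$(n_i,1/2)$ variables. Since $\sum_sw_s=0$,
$$\sum_sw_sv(\omega_s,n)=\delta^{|n|}\,\mathbb Eh(J)=(\delta/2)^{|n|}P(n).\qquad\square$$

**Step 4.**

**Lemma 9.** *Take an auxiliary problem, search states $\omega_1,\dots,\omega_l$, and finitely many vectors $w\in\mathbb Q^l$. One can add an ordinary alternative with initial state $\bar x$, and a search state $\omega^w$ for each $w$, so that the following holds for every CS $n$ of old alternatives.*

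*(i) At $(\omega^w,n+\bar x)$, only $\bar x$ and search can be optimal. Using $\bar x$ returns an amount $G(n)$ that does not depend on $w$. Search returns*
$$G(n)+\lambda\sum_sw_sv(\omega_s,n),$$
*where $\lambda>0$ depends on neither $w$ nor $n$.*

*(ii) Given old states $x_1,\dots,x_r$, one can at the same time add search states $\hat\omega^w$ with $r+1$ equally likely outcomes, all with return map $bv$. Outcome $i\le r$ brings $x_i$ and stays at $\hat\omega^w$. The last outcome brings $\bar x$ and leads to $\omega^w$. At $(\hat\omega^w,n)$, search is the only optimal move.*

*Proof.* For rational $z,p\in(0,1)$, define
$$A(v)=1-\delta+\delta v,\qquad C(v)=(1-\delta)z+\delta v,\qquad D(v)=(1-p)v+pC^2(v),$$
where $C^2=C\circ C$. The slope of $D$ is $\mu=1-p+p\delta^2$. Put
$$r_0=0,\qquad r_1=A(D(0))=1-\delta+\delta p(1-\delta^2)z,\qquad r_2=C^2(0)=(1-\delta^2)z.$$
Take $z$ near one and $p$ near zero, so that $r_0<r_1<r_2$. Let $\alpha=p\delta^2/\mu\in(0,1)$.

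Let $f$ be the maximum of three rational lines with slopes $0,\alpha,1$, which are strictly highest at $r_0,r_1,r_2$, respectively. By adding a constant to all three, arrange that
$$f(r_1)=\delta\big[(1-p)f(r_0)+pf(r_2)\big].\tag{5}$$
Obtain $f_t$ by adding $t(v-r_1)$ to the middle line. Choose a rational $\nu>0$ so small that, for every $t$ of the form $\nu w_s$, the slopes stay in $[0,1]$ and each line remains strictly highest at its own point $r_i$. Define
$$T_t(v)=1-b+bv+\varepsilon f_t(v).$$
Here $\varepsilon>0$ is rational and small enough that $b+\varepsilon\le\beta_1$, that $T_t(0)>0$, and that
$$2\varepsilon\max_t\max_{[0,1]}|f_t|<(1-b)(1-\delta)(1-z).\tag{6}$$

Take a large rational $L$. The new alternative pays $L$ on its first use. With probability $p$ it then pays $Lz$ on each of two more uses. It is worthless afterwards, or at once with probability $1-p$. From $\omega^w$, search brings nothing and leads to each $\omega_s$ with probability $1/l$, with return map $v\mapsto LT_{\nu w_s}(v/L)$.

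Declare the new search states and the three paying states of the new alternative to be upper. The constant $K$ of Lemma 7 does not depend on $L$. Only finitely many nonempty upper parts $H$ can be reached from the states in (i) and (ii). For each of them, $v^0(H)$ is $L$ times a positive constant. So for large $L$, only upper moves are optimal while one is available. This proves (ii) and the first claim in (i).

Measure values in units of $L$, and put $U_s=v(\omega_s,n)/L\in[0,K/L]$. Write $T^s=T_{\nu w_s}$, and let $\langle\cdot\rangle$ denote the average over $s$. Take $L\ge K$.

Suppose search is at $\omega^w$ and $j\in\{0,1,2\}$ of the later payments remain. Searching returns $\langle T^s(C^j(U_s))\rangle$, and this is optimal. For $j=0$ it is the only upper move. For $j\ge1$, by induction, the other upper move returns $C(\langle T^s(C^{j-1}(U_s))\rangle)$. The affine part of $T^s$ gives search an advantage of $(1-b)(1-\delta)(1-z)$, which exceeds the remaining terms by (6).

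It follows that at $(\omega^w,n+\bar x)$ the two upper moves return
$$\text{using }\bar x:\ \ A\big(\langle(1-p)T^s(U_s)+pT^s(C^2(U_s))\rangle\big),\qquad\text{search}:\ \ \langle T^s(A(D(U_s)))\rangle.$$
For large $L$, the arguments $U_s$, $A(D(U_s))$ and $C^2(U_s)$ lie on the first, middle and last pieces of $f_{\nu w_s}$, respectively, for all $n$. The first return thus does not depend on $w$.

The map $v\mapsto1-b+bv$ commutes with $A$, so it contributes equally to the two returns. By (5), the advantage of search is
$$\varepsilon\big\langle(\alpha+\nu w_s)\delta\mu U_s-p\delta^3U_s\big\rangle=\varepsilon\delta\mu\nu\,\langle w_sU_s\rangle.$$
This proves (i), with $\lambda=\varepsilon\delta\mu\nu/l$. □

**Step 5.** For part (a), apply Lemma 8 to $P$ and then Lemma 9(i). At $(\omega^w,n+\bar x)$, the advantage of search over $\bar x$ is $\lambda(\delta/2)^{|n|}P(n)$, and no other move is optimal. Lemma 6 transfers this conclusion to a problem in $\mathcal P(M)$.

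Part (b) uses two classical facts.

- There are disjoint recursively enumerable sets $E_+,E_-\subset\mathbb N$ such that no computable set contains $E_+$ and is disjoint from $E_-$ (Rogers, 1967).
- Every recursively enumerable $E\subset\mathbb N$ has the form $\{e:p(e,k)=0\text{ for some }k\in\mathbb N^{d-1}\}$ for some $d$ and some integer polynomial $p$ (the Davis–Putnam–Robinson–Matiyasevich theorem; see Matiyasevich, 1993).

Let $p_\pm$ represent $E_\pm$, with a common $d$. Put $P_\pm=1-p_\pm^2$. The positive part of $P_\pm$ on $\mathbb N^d$ is the indicator of $\{p_\pm=0\}$.

Apply Lemma 8 to $P_+$ and $P_-$. Apply Lemma 9 to the two resulting weight vectors, with states $\hat\omega^\pm$ that bring $x_2,\dots,x_d$. Iterating (4) at these states gives
$$v(\hat\omega^\pm,ex_1)=\sum_{k\in\mathbb N^{d-1}}\rho(k)\Big[G(e,k)+\lambda(\delta/2)^{e+|k|}\,\mathbf 1\{p_\pm(e,k)=0\}\Big].$$
The weights $\rho(k)=\frac{|k|!}{\prod_ik_i!}(b/d)^{|k|+1}$ are positive and summable. Therefore
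$$\Delta(e)=v(\hat\omega^+,ex_1)-v(\hat\omega^-,ex_1)$$
is positive for $e\in E_+$ and negative for $e\in E_-$.

Apply Lemma 9 a second time, now to the search states $\hat\omega^+,\hat\omega^-$ and the weights $(1,-1)$. This adds an alternative $\bar x'$, a search state $\omega'$, and a search state $\hat\omega'$ that brings $x_1$. At
$$S_e=(\omega',\,ex_1+\bar x'),$$
the advantage of search is a positive multiple of $\Delta(e)$. Pass to $\mathcal P(M)$ by Lemma 6, and start at $\hat\omega'$ with only the safe alternative in the CS.

Consider any optimal policy. By Lemmas 6 and 9(ii), it searches at $\hat\omega'$ whenever no bundle is live, and each resulting bundle becomes spent with positive probability. So, for every $e$, it reaches with positive probability a state that equals $S_e$ apart from the safe alternative and spent bundles. Such states can be recognized from the counts. There the policy searches if $e\in E_+$, and does not if $e\in E_-$.

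Suppose the policy were computable. Given $e$, list the histories it reaches with positive probability, in order of length, until one ends in such a state. Accept $e$ if and only if the policy searches there. This procedure always halts, accepts every element of $E_+$, and rejects every element of $E_-$. That contradicts the choice of $E_+$ and $E_-$. ■
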